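# Influence Minimization Without Knowing the Target: Universal Edge Removal Under Outgoing Caps

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that limit the influence of a set of users by removing edges are normally told who those users are. We ask how much is lost if the edges must be chosen first. We work in the credit distribution model, with a cap on the number of outgoing edges removed per user. One removal set with cap $b'$ is compared, for every target set, with the best removal set of cap $b$ designed for that target. The measure is the influence that remains.

Suppose that there are $n$ users, each performing at most $m$ logged actions. For fixed $m,b,b'$, the best worst-case ratio is $\Theta(n)$ if $b'<mb$, is $\Theta(\log n)$ if $b'=mb$, and is at most $b'/(b'-mb)$ if $b'>mb$. The last bound is optimal for $m=1$. It holds deterministically when $m$ divides $b'$, and in expectation otherwise. Our algorithms use a near-linear number of arithmetic operations, and our lower bounds allow randomization and unlimited computation. For $m\ge2$, we also show that ratio $n^{1-\epsilon}$ is NP-hard to achieve with cap $mb-1$, even when the target is known.

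**Keywords:** Influence Minimization, Network Modification, Universal Approximation

## 1 Introduction

A social platform often learns who started a hoax only after the hoax has spread. Accounts are compromised without warning, and successive campaigns use different accounts. A change to the network that is meant to contain such campaigns must therefore be made before their sources are known.

Medya, Silva and Singh [1] study edge removal in the credit distribution model, where influence is computed from a log of past propagations. They consider a global budget (BIL), a cap on the incoming edges removed from each user (ILM) and, in their appendix, a cap on the outgoing edges (ILM-O). In each case the target set $X$ is part of the input. Our question is: *Can one set of removed edges be nearly optimal for all target sets at the same time?*

There is reason to doubt it. The value of an edge depends heavily on $X$. For instance, removing an edge that points into $X$ achieves nothing. We show that the answer is indeed negative for BIL and ILM, and also for outgoing caps in the Independent Cascade model.

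For ILM-O the answer is positive. Consider a log with one action, which is equivalent to the Linear Threshold model on a DAG. A single set with $2b$ removals per user leaves every target with at most twice the influence that the best $b$ removals per user would leave. With no extra removals, a different rule loses a factor $O(\log n)$. The factor two and the logarithmic order are both optimal.

These guarantees differ from those of [1]. There, the decrease in influence is approximated within $1-1/e$ for one known target, which allows a constant fraction of the removable influence to survive. We bound the surviving influence itself, for all targets. In return, our cap grows with the number $m$ of actions per user, and we prove that it must.

Our contributions are the following.

- We formulate universal influence limitation. To our knowledge, we give the first edge removal algorithms that ignore the target and are guaranteed to compete with each target's own optimum.
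- For outgoing caps we obtain ratio $b'/(b'-mb)$ when $b'>mb$ (in expectation if $m\nmid b'$), and ratio $1+4\lceil\log_2(mn)\rceil$ when $b'=mb$.
- For fixed $m,b,b'$, we prove unconditional lower bounds that give the exact order of growth in $n$ in every regime. For $m=1$ and $b'>b$, they give the exact constant.
- For fixed $m\ge2$ and $b$, we show that knowing the target does not let a polynomial-time algorithm reach ratio $n^{1-\epsilon}$ with a cap below $mb$, unless P = NP.

## 2 Universal Influence Limitation

### 2.1 Credit Distribution Model

We recall the model of Goyal, Bonchi and Lakshmanan [2]. Let $G(V,E)$ be a directed social graph with $n\ge2$ users. An action log records which users performed which actions, and when. The *action graph* $G(a)=(V(a),E(a))$ contains the users who performed $a$, and the edges $(u,v)\in E$ such that $u$ performed $a$ before $v$. It is a DAG.

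Each $e\in E(a)$ has a *direct credit* $\gamma_e(a)$. As in [2], the credits entering a user in $G(a)$ sum to at most one. We discard edges of zero credit and users with no actions.

Let $\mathscr A_u$ be the set of actions of $u$, and let $c_u=1/|\mathscr A_u|$. The log has *load at most $m$* if $|\mathscr A_u|\le m$ for all $u$. The total number of actions is unrestricted.

As in [1], removing a set $B$ of edges leaves the other direct credits unchanged. The credit of $X$ for $v\in V(a)$ is then

$$
\Gamma^B_{X,v}(a)=\begin{cases}1& v\in X,\\ \sum_{e=(u,v)\in E(a)\setminus B}\gamma_e(a)\,\Gamma^B_{X,u}(a)&\text{otherwise.}\end{cases}
$$

By induction, these values lie in $[0,1]$. The *remaining influence* of $X$ is

$$
\sigma(B,X)=\sum_a\sigma_a(B,X),\qquad \sigma_a(B,X)=\sum_{v\in V(a)}c_v\,\Gamma^B_{X,v}(a).
$$

In particular, $|X|\le\sigma(B,X)\le n$.

An *$X$-path* is a path, possibly of length zero, whose first vertex and no other lies in $X$. For a vector $y\in[0,1]^E$ of fractional removals, define

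$$
\sigma_a(y,X)=\sum_{X\text{-paths }p\text{ in }G(a)}c_{\mathrm{end}(p)}\prod_{e\in p}(1-y_e)\gamma_e(a).\tag{1}
$$

Unrolling the recursion shows that this equals $\sigma_a(B,X)$ when $y$ is the indicator of $B$.

### 2.2 Problem Definitions

Only edges in a candidate set $C\subseteq E$ can be removed. A set $B\subseteq C$ is *$b$-bounded* if it contains at most $b$ outgoing edges of each user. The optimum of ILM-O for target $X$ is

$$\mathrm{OPT}_b(X)=\min\{\sigma(B,X): B\text{ is $b$-bounded}\}.$$

**Problem 1 (Universal Influence Limitation).** Given $G$, the log, $C$, and integers $b,b'\ge1$, find a possibly random $b'$-bounded set $B$ such that

$$\mathbf E[\sigma(B,X)]\le\rho\cdot \mathrm{OPT}_b(X)\qquad\text{for all }X\subseteq V,$$

with $\rho$ as small as possible. We call such a set *$\rho$-universal*.

If $B$ is deterministic, the guarantee also holds when $X$ is chosen after $B$ is seen.

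Let $\rho^*(n)$ be the supremum of the best achievable $\rho$ over all instances with at most $n$ users and load at most $m$. It is nondecreasing in $n$.

**Theorem 1.** *Fix $m,b,b'\ge1$.*

1. *If $b'<mb$, then $\rho^*(n)=\Theta(n)$.*
2. *If $b'=mb$, then $\rho^*(n)=\Theta(\log n)$.*
3. *If $b'>mb$, then*
$$1+\frac{b}{b'-mb}\ \le\ \lim_{n\to\infty}\rho^*(n)\ \le\ 1+\frac{mb}{b'-mb}.$$
*In particular, the limit is $b'/(b'-b)$ for $m=1$.*

The proof occupies Sections 3–6. The next theorem explains why we study outgoing caps in this model. Universality is defined as above, with the constraint or the influence function changed.

**Theorem 2.** *In each of the following settings there are arbitrarily large instances on which every $\rho$-universal random set obeys the stated bound.*

1. *BIL with one action, budget $b'$ against budget 1: $\rho\ge n/(4b')$.*
2. *ILM with one action, incoming cap $b'$ against cap 1: $\rho\ge n/(4b')$.*
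3. *Independent Cascade on a DAG, fixed outgoing cap $b'$ against cap 1: $\rho=\Omega(n^{1/(b'+1)})$.*

*Proof.* See the Appendix. ∎

## 3 Local Certificates

Universality is a statement about exponentially many targets. We reduce it to local inequalities in which no target appears.

Fix an action $a$, and omit it from $\gamma$. Let $\mathrm{out}(u)$ be the set of edges leaving $u$ in $G(a)$, and let $C(u)=C\cap\mathrm{out}(u)$. Given a removal vector $y$, define in reverse topological order

$$
r(u)=c_u+\sum_{e\in\mathrm{out}(u)}(1-y_e)\,w_e,\qquad w_e=\gamma_e\,r(v)\quad\text{for }e=(u,v).\tag{2}
$$

Thus $r(u)=\sigma_a(y,\{u\})$ is the total weight of the paths starting at $u$.

**Lemma 1.** *Let $\delta>0$ and $q:V(a)\to\mathbb R_{\ge0}$. Suppose that, for every $u\in V(a)$ and every $S\subseteq C(u)$ with $|S|\le b$,*

$$
q(u)+\delta\sum_{e\in S}(1-y_e)w_e\ \le\ c_u+\sum_{e=(u,v)\in\mathrm{out}(u)\setminus S}\gamma_e\,q(v).\tag{3}
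$$

*Then $\sigma_a(y,X)\le(1+1/\delta)\,\sigma_a(B^*,X)$ for every $X$ and every $b$-bounded $B^*$.*

*Proof.* Put $h(u)=\Gamma^{B^*}_{X,u}(a)$ and $S_u=B^*\cap\mathrm{out}(u)$. Define

$$Z=\sum_u h(u)\sum_{e\in S_u}(1-y_e)w_e.$$

In (1), the paths that avoid $B^*$ contribute at most $\sigma_a(B^*,X)$. Split every other path at its first edge $e=(u,v)$ in $B^*$. The possible prefixes have total weight at most $h(u)$, the edge contributes $(1-y_e)\gamma_e$, and the possible suffixes have total weight at most $r(v)$. Hence

$$\sigma_a(y,X)\le\sigma_a(B^*,X)+Z.\tag{4}$$

Now apply (3) with $S=S_u$, multiply by $h(u)$, and sum over $u$:

$$
\sum_u h(u)q(u)+\delta Z\ \le\ \sigma_a(B^*,X)+\sum_v q(v)\sum_{e=(u,v)\in E(a)\setminus B^*}\gamma_e\,h(u).
$$

The inner sum equals $h(v)$ if $v\notin X$. If $v\in X$, it is at most $1=h(v)$. Since $q\ge0$, we get $\delta Z\le\sigma_a(B^*,X)$. Combine this with (4). ∎

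The next two sections construct a vector $y$ together with a certificate $q$.

## 4 Augmented Cap Problem

Suppose that $b'>mb$. Algorithm 1 gives each action a share $\beta=b'/m$ of the cap. Each user spends that share on the edges that carry the most influence, given the removals already made downstream.

**Algorithm 1: Backward Greedy**

1. Set $\beta=b'/m$.
2. For each action $a$, start with $y^a=0$ and visit the users $u\in V(a)$ in reverse topological order:
   - Compute $w_e$ for all $e\in\mathrm{out}(u)$.
   - Choose $y^a_e\in[0,1]$, for $e\in C(u)$, to maximize $\sum y^a_ew_e$ subject to $\sum y^a_e\le\beta$. Do so by filling the edges of largest $w_e$ first.
   - Compute $r(u)$ from (2).
3. Set $\bar y_e=\max_a y^a_e$.
4. Independently for each user, place consecutive half-open intervals of lengths $\bar y_e$ in $[0,b')$, one for each outgoing edge. Draw $\xi$ uniformly from $[0,1)$, and remove the edges whose intervals meet $\xi+\mathbb Z$.

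Step 4 is systematic sampling [3]. With linear-time selection, the algorithm uses $O(M)$ arithmetic operations, where $M=\sum_a(|V(a)|+|E(a)|)$.

**Theorem 3.** *If the load is at most $m$ and $b'>mb$, Algorithm 1 returns a $b'$-bounded set that is $\frac{b'}{b'-mb}$-universal. The set is deterministic if $m$ divides $b'$.*

*Proof.* Fix an action and write $y=y^a$. We verify (3) with $q=r$ and $\delta=\beta/b-1$.

Given $u$ and $S$, consider the vector that equals 1 on $S$ and $(1-b/\beta)y_e$ on the rest of $C(u)$. Its sum is at most $b+(1-b/\beta)\beta=\beta$, so it is feasible in step 2. The optimality of $y$ gives

$$\sum_{e\in S}(1-y_e)w_e\le\frac b\beta\sum_{e\in\mathrm{out}(u)\setminus S}y_ew_e.$$

Therefore

$$
c_u+\sum_{e\in\mathrm{out}(u)\setminus S}w_e-r(u)=\sum_{e\in\mathrm{out}(u)\setminus S}y_ew_e-\sum_{e\in S}(1-y_e)w_e\ \ge\ \delta\sum_{e\in S}(1-y_e)w_e,
$$

which is (3). Note that $1+1/\delta=b'/(b'-mb)$.

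A user takes part in at most $m$ actions, so the values $\bar y_e$ on her outgoing edges sum to at most $b'$. Step 4 thus removes at most $b'$ of these edges, and it removes $e$ with probability $\bar y_e$. A path contains at most one outgoing edge of each user, so its edges are removed independently. By (1),

$$\mathbf E[\sigma_a(B,X)]=\sigma_a(\bar y,X)\le\sigma_a(y^a,X).$$

Apply Lemma 1 with an optimal $B^*$ for $X$, and sum over the actions. If $\beta$ is an integer, then $\bar y$ is integral and $B$ is deterministic. ∎

In particular, cap $m\lceil b(1+1/\epsilon)\rceil$ suffices for one deterministic set to be within $1+\epsilon$ of $\mathrm{OPT}_b(X)$ for all $X$.

## 5 Critical Cap Problem

We turn to $b'=mb$. For one action, this means using the same cap as the optimum. Backward Greedy is then a poor choice.

**Example 1.** Let $m=b=b'=1$, and let all credits be 1. Take a path $u_1\to\dots\to u_L$ and edges $u_i\to z_i$, and give each $z_i$ its own $L$ leaves. The candidates are the edges leaving $u_1,\dots,u_{L-1}$.

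Backward Greedy finds $r(z_i)=L+1$ and $r(u_i)=L+2$, so it removes all the path edges. The target $X=\{u_1,\dots,u_L\}$ keeps influence $L(L+2)$. Removing the candidate edges $u_i\to z_i$ would leave only $2L+1$. The ratio is $\Omega(\sqrt n)$.

### 5.1 Tilted Greedy

In Example 1, the removed edges lead to regions whose influence has already been greatly reduced. A target located inside such a region cancels that reduction. We therefore lower the priority of these edges slightly.

Let $R(u)$ and $W_e$ be the values of $r(u)$ and $w_e$ when nothing is removed. Set

$$K=\lceil\log_2(mn)\rceil,\qquad\alpha=1/K.$$

**Algorithm 2: Tilted Greedy**

1. For each action $a$, compute $R$ and $W$. Then start with $y^a=0$ and visit the users $u\in V(a)$ in reverse topological order:
   - Compute $w_e$ and the key $\kappa_e=w_e^{1+\alpha}W_e^{-\alpha/2}$ for all $e\in\mathrm{out}(u)$.
   - Set $y^a_e=1$ on the $\min\{b,|C(u)|\}$ edges of $C(u)$ with the largest keys.
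   - Compute $r(u)$ from (2).
2. Return $B=\{e:y^a_e=1\text{ for some }a\}$.

Comparing keys amounts to comparing the numbers $w_e^{2K+2}/W_e$. The algorithm thus needs no roots, and it uses $O(M\log(K+1))$ arithmetic operations.

The certificate is built from $\psi(s,t)=s^{1+\alpha}t^{-\alpha}$, defined for $s,t>0$. This function is homogeneous of degree one and decreasing in $t$. Jensen's inequality for $x^{1+\alpha}$, with weights proportional to $t_i$, gives Radon's inequality

$$\psi\Big(\sum_i s_i,\sum_i t_i\Big)\le\sum_i\psi(s_i,t_i).\tag{5}$$

Put $q(u)=\psi(r(u),R(u))$. For $e=(u,v)$, put

$$q_e=\gamma_e\,q(v)=\psi(w_e,W_e)=\kappa_eW_e^{-\alpha/2}.$$

Since $r(v)\ge1/m$ and $R(v)\le n$, we have $w_e/W_e\ge2^{-K}$. Hence

$$q_e\ge w_e/2.\tag{6}$$

The exponent of $W_e$ in the key is half of its exponent in the certificate. This choice produces the slack in the next lemma.

**Lemma 2.** *If $\kappa_e\ge\kappa_f$, then $\psi(w_f,W_e+W_f)+\frac\alpha4w_f\le q_e$.*

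*Proof.* From $W_e+W_f\ge2\sqrt{W_eW_f}$ we get

$$\psi(w_f,W_e+W_f)\le2^{-\alpha}\kappa_fW_e^{-\alpha/2}\le2^{-\alpha}q_e.$$

For $0<\alpha\le1$ we have $1-2^{-\alpha}\ge\alpha/2$. It therefore suffices to show $q_e\ge w_f/2$.

If $w_e\ge w_f$, this follows from (6). Otherwise, $\kappa_e\ge\kappa_f$ forces $W_e<W_f$. Then

$$q_e=\kappa_eW_e^{-\alpha/2}\ge\kappa_fW_f^{-\alpha/2}=q_f\ge w_f/2.\qquad∎$$

**Theorem 4.** *If the load is at most $m$, Algorithm 2 returns a deterministic $mb$-bounded set $B$ such that, for every $X$,*

$$\sigma(B,X)\le\big(1+4\lceil\log_2(mn)\rceil\big)\,\mathrm{OPT}_b(X).$$

*Proof.* Each of a user's actions removes at most $b$ of her outgoing edges, so $B$ is $mb$-bounded. Fix an action. We verify (3) for $y=y^a$ and $\delta=\alpha/4$.

Fix $u$ and $S$, and let $D$ be the set selected at $u$. Since $|S|\le|D|$, there is an injection $f\mapsto e(f)$ from $S\setminus D$ into $D\setminus S$. The choice of $D$ ensures $\kappa_{e(f)}\ge\kappa_f$. With $O=\mathrm{out}(u)\setminus(D\cup S)$, we have

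$$
r(u)=c_u+\sum_{e\in O}w_e+\sum_{f\in S\setminus D}w_f,\qquad
R(u)\ge c_u+\sum_{e\in O}W_e+\sum_{f\in S\setminus D}(W_{e(f)}+W_f).
$$

The monotonicity of $\psi$, inequality (5) and Lemma 2 give

$$
\begin{aligned}
q(u)&\le c_u+\sum_{e\in O}q_e+\sum_{f\in S\setminus D}\psi(w_f,W_{e(f)}+W_f)\\
&\le c_u+\sum_{e\in\mathrm{out}(u)\setminus S}q_e-\frac\alpha4\sum_{f\in S\setminus D}w_f.
\end{aligned}
$$

The last sum equals $\sum_{e\in S}(1-y_e)w_e$, so (3) holds. By Lemma 1,

$$\sigma_a(B,X)\le\sigma_a(y^a,X)\le(1+4K)\,\sigma_a(B^*,X)$$

for an optimal $B^*$. Sum over the actions. ∎

### 5.2 Generalizations

**Matroids.** Consider one action, and replace each user's cap by an arbitrary matroid on $C(u)$, for both the algorithm and the optimum. Lemma 1 holds unchanged with $S$ ranging over the independent sets. Let Algorithm 2 select a base $D$ of maximum total key.

Extend $S$ to a base $S'$. Brualdi's exchange theorem [4] provides a bijection $f\mapsto e(f)$ from $S'\setminus D$ to $D\setminus S'$ such that each $D-e(f)+f$ is a base. The maximality of $D$ gives $\kappa_{e(f)}\ge\kappa_f$. Restricting this bijection to $S\setminus D$, the proof above again gives ratio $1+4K$.

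**Linear Threshold model.** On a DAG, Linear Threshold activation probabilities satisfy the recursion for $\Gamma$ [5]. Theorems 3 and 4 therefore apply to that model with $m=1$.

**Adversarial targets.** For any family $\mathcal X$ of targets, a deterministic $\rho$-universal set $B$ satisfies

$$\max_{X\in\mathcal X}\sigma(B,X)\le\rho\min_{B^*\ b\text{-bounded}}\ \max_{X\in\mathcal X}\sigma(B^*,X).$$

The same set thus serves against attackers with any number of accounts.

## 6 Lower Bounds and Hardness

Our constructions use uniform credits: an edge entering $v$ has credit one over the in-degree of $v$ in the action graph. Every edge is created for one action and has an endpoint that performs only that action. Assigning times in topological order therefore yields exactly the action graphs described.

To give a single-action user *$L$ followers* means to attach $L$ new users to her by outgoing non-candidate edges. The followers perform only her action.

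### 6.1 Limits of Universality

A *trap* at user $s$ for action $a$ is a component of $G(a)$ of the following form. A new user $x$ has a non-candidate edge to $s$. The user $s$ has $b$ candidate edges to new users, each of whom has $L$ followers. All new users perform only $a$. The trap is *open* if one of its candidate edges is not removed.

**Lemma 3.** *A $\rho$-universal set leaves a given trap open with probability at most $2\rho/L$.*

*Proof.* Removing the $b$ candidate edges shows that $\mathrm{OPT}_b(\{x\})\le2$. If the trap is open, then $\sigma(B,\{x\})\ge L$. ∎

We use traps to occupy $(m-1)b$ units of the cap, and a tree to test the rest.

**Theorem 5.** *Let $b'\ge mb$ and $k=b'-(m-1)b$. Let $d>k$ and $H\ge1$ be integers, and let $0<\eta<1$. There is an instance with $m$ actions and $O(m^2bHd^{2H}/\eta)$ users on which every $\rho$-universal random set has*

$$\rho\ge\frac{1-\eta}{1+\eta}\,F,\qquad\text{where}\quad F=1+\frac bd\sum_{j=1}^H\Big(\frac{d-k}{d-b}\Big)^j.$$

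*Proof.* Put $L=\lceil 2m(H+1)d^H/\eta\rceil$ and take a complete $d$-ary tree of height $H$. Action 1 has the following graph.

- Each tree node $t$ has a user $p_t$, who performs only action 1.
- Each internal node $t$ also has a user $s_t$ and a non-candidate edge $p_t\to s_t$.
- Each tree edge from $t$ to a child $t'$ is represented by a candidate edge $s_t\to p_{t'}$.
- For each leaf $t$, the user $p_t$ has $L$ followers.

At every $s_t$, add one trap for each of the actions $2,\dots,m$. All action graphs are forests, so all credits equal 1.

Since $k\ge b$, we have $F\le H+1$. We may assume $\rho\le F$. There are fewer than $md^H$ traps, so by Lemma 3 none is open with probability at least $1-\eta$. In that event, at most $k$ tree edges are removed at each $s_t$. Fix such an outcome $B$.

Choose a random subtree $T$, independently of $B$, by starting at the root and keeping $d-b$ uniformly chosen children of every kept internal node. Let $X=\{p_t:t\in T\}$. Removing the $b$ other tree edges at each internal node of $T$ shows that

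$$\mathrm{OPT}_b(X)\le(d-b)^H(L+2H+1)\le(1+\eta)L(d-b)^H.\tag{7}$$

For a leaf $\ell$, let $\lambda(\ell)\in\{0,\dots,H\}$ be the number of consecutive tree edges directly above $\ell$ that are not in $B$. The followers of $p_\ell$ give full credit to $X$ whenever the ancestor of $\ell$ at height $\lambda(\ell)$ belongs to $T$. This has probability $(1-b/d)^{H-\lambda(\ell)}$. With $\theta=d/(d-b)$ and $\ell$ a uniform leaf,

$$\mathbf E_T[\sigma(B,X)]\ge L(d-b)^H\,\mathbf E_\ell\big[\theta^{\lambda(\ell)}\big].$$

Every node at height $j$ still reaches at least $(d-k)^j$ of its $d^j$ leaves. Hence $\Pr_\ell[\lambda(\ell)\ge j]\ge(1-k/d)^j$, and

$$
\mathbf E_\ell\big[\theta^{\lambda(\ell)}\big]=1+\sum_{j=1}^H(\theta^j-\theta^{j-1})\Pr_\ell[\lambda(\ell)\ge j]\ \ge\ F.
$$

Averaging over $B$ as well gives $\mathbf E_{B,T}[\sigma(B,X)]\ge(1-\eta)L(d-b)^HF$. By universality and (7), this expectation is at most $\rho(1+\eta)L(d-b)^H$. ∎

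*Proof of Theorem 1.*

*Part 1.* Take one user with $m$ traps, one per action. When $b'<mb$, some trap is always open. Lemma 3 gives $\rho\ge L/(2m)$, and the instance has $O(mbL)$ users. Conversely, the empty set is $n$-universal.

*Part 2.* The upper bound is Theorem 4. In Theorem 5 we have $k=b$. Taking $d=2b$ and $\eta=1/3$ gives $\rho\ge H/4$ on an instance with $2^{O(H)}$ users.

*Part 3.* The upper bound is Theorem 3. In Theorem 5 we have $k-b=b'-mb>0$. As $H\to\infty$,

$$F\to1+\frac bd\cdot\frac{d-k}{k-b}.$$

Now let $d\to\infty$ and $\eta\to0$. ∎

### 6.2 Hardness for a Known Target

One might hope that knowing $X$ removes the factor $m$ from the cap. For efficient algorithms it does not.

First, cap $mb$ suffices to match $\mathrm{OPT}_b(X)$ when $X$ is known. Discard the edges entering $X$, which lie on no $X$-path, and run Algorithm 1 with $\beta=b$. By backward induction, it minimizes every $r(u)$ in each action over all $b$-bounded sets. The influence in action $a$ is now $\sum_{u\in X\cap V(a)}r(u)$, so it is minimized too. The union of the removals leaves influence at most $\mathrm{OPT}_b(X)$.

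With one removal fewer per user, no useful approximation is possible.

**Theorem 6.** *Fix $m\ge2$, $b\ge1$ and $0<\epsilon<1$. Given an instance with $m$ actions, uniform credits, a candidate set $C$ and a target $X$, it is NP-hard to find an $(mb-1)$-bounded set $B$ with $\sigma(B,X)\le n^{1-\epsilon}\,\mathrm{OPT}_b(X)$.*

*Proof.* See the Appendix. ∎

## 7 Previous Work

**Limiting a known target:** The closest work is [1], from which we take the objective and the constraints. Khalil et al. [6] use supermodularity to approximate the decrease in Linear Threshold influence under an edge budget. Later work studies node and edge blocking [7, 8], with recent progress on sampling efficiency and instance-dependent guarantees [9, 10]. The sources are part of the input in all of these papers.

**Unknown sources:** Earlier methods that do not know the sources optimize one aggregate quantity. Examples are the average influence of a user [11], the leading eigenvalue [12], the size of the largest component [13], and the payoff of a best-responding attacker [14]. An optimal solution for such an objective can be far from optimal for a particular target. The survey [15] covers further methods.

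**Universal solutions and techniques:** Comparing one solution with the optimum of every scenario is the universal approximation framework of Jia et al. [16]. Resource augmentation, and ratios of the shape $b'/(b'-b)$, go back to Sleator and Tarjan's analysis of paging [17]. On trees, the logarithm in Theorem 4 is reminiscent of heavy-path decompositions [18]. The summation in Lemma 1 is a standard potential argument for Markov decision processes, related to the performance difference lemma [19].

Theorem 6 uses the method of decoding labels from functions with few relevant coordinates, developed for promise constraint satisfaction [20, 21]. It has an analogue for Directed Multicut: under the Unique Games Conjecture, the factor lost by cutting a fixed number of pairs separately is optimal [22].

## 8 Conclusions

Under outgoing caps in the credit distribution model, edges can be removed before the target is known. The worst-case loss is logarithmic at cap $mb$, and it tends to one as the cap grows. Below $mb$, universal solutions can lose a linear factor, and for $m\ge2$ even the known-target problem is hard to approximate.

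Our results are theoretical, and we have not evaluated the algorithms on data. Two questions remain open. The first is the exact constant in Theorem 1(3) for $m\ge2$, where our bounds on $\rho-1$ differ by a factor $m$. The second is whether good universal sets exist for the Linear Threshold model on graphs with cycles.

## Appendix

### A.1 Proof of Theorem 2

*Part 1.* Take $2b'$ disjoint directed paths of equal length, with credits 1 and $C=E$. Some path is untouched with probability at least $1/2$. Its first user has expected influence at least $n/(4b')$. One removal would reduce her influence to 1.

*Part 2.* Take $2b'$ sources, each with an edge of credit $1/(2b')$ to each of the other $n-2b'$ users, and let $C=E$. Each of those users keeps at least $b'$ incoming edges. The expected influences of the individual sources therefore sum to at least $n/2$, so one of them is at least $n/(4b')$. Incoming cap 1 allows all edges leaving that source to be removed, which leaves influence 1.

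*Part 3.* Let all propagation probabilities be 1, and put $d=b'+1$. Take $N$ hubs, each with $N$ followers. For each $d$-set $Q$ of hubs, add a user $u_Q$ with candidate edges to the hubs in $Q$. There are $O(N^d)$ users.

Choose a uniform $(d-1)$-set $P$ of hubs and let $X=\{u_Q:Q\supset P\}$. With cap 1, the spread can be confined to $X$, $P$ and the followers of $P$. These are at most $d(N+1)$ users.

Now fix a $b'$-bounded set, and choose a uniform hub $j\notin P$. Given $Q=P\cup\{j\}$, the hub $j$ is uniform in $Q$. The edge $(u_Q,j)$ is therefore kept with probability at least $1/d$. The expected spread is at least $(N+1)(N-d+1)/d$, so $\rho\ge(N-d+1)/d^2$. ∎

### A.2 Proof of Theorem 6

**Label Cover.** An instance is a bipartite graph on $U_1\cup U_2$ with a map $\pi_{ij}:\Sigma_1\to\Sigma_2$ on each edge $ij$, where $i\in U_1$ and $j\in U_2$. A labeling satisfies $ij$ if $\pi_{ij}$ maps the label of $i$ to the label of $j$.

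For every $\eta>0$, there are fixed alphabets for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most an $\eta$ fraction of the edges. This holds even if all fibers of all maps have size $|\Sigma_1|/|\Sigma_2|$. It follows by applying parallel repetition [23] to the edge-versus-endpoint game for gap 3-colorability [24], whose maps send six proper edge colorings two-to-one onto three colors. We take $\eta=m^{-4}$.

**Construction.** Consider all pairs $(i,A)$, where $i\in U_1\cup U_2$ and $A$ is a subset of the alphabet of $i$. For every edge $ij$ and every $A\subseteq\Sigma_2$, identify $(j,A)$ with $(i,\pi_{ij}^{-1}(A))$. Since the fibers have equal size, the density of $A$ in its alphabet is constant on each resulting class.

For each action $a\in\{1,\dots,m\}$ and each class, create a user $[a,i,A]$ who performs only $a$. The users of density one form $X$. Those of density zero are called *terminals*.

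For each $i\in U_1$, each choice of sets $A_1,\dots,A_m\subseteq\Sigma_1$, and each choice of pairwise distinct labels $\ell_a\in A_a$, create a *gate* user $g$ who performs all $m$ actions. For each $a$, add users $g_{a,1},\dots,g_{a,b}$ who perform only $a$, with edges

$$[a,i,A_a]\to g\to g_{a,t}\to[a,i,A_a\setminus\{\ell_a\}]\qquad(1\le t\le b).$$

The candidates are the edges leaving the gates, $mb$ per gate.

In each action, passing through a gate lowers the density by $1/|\Sigma_1|$. The action graphs are thus acyclic, and their paths have at most $P=3|\Sigma_1|$ edges. Let $N$ be the number of users so far. Finally, give each terminal $L=N^{\lceil(P+4)/\epsilon\rceil}$ followers. The construction has polynomial size, and $n\le2NL$.

Call $B$ *separating* if, after its removal, no terminal is reachable from $X$ in any action graph. If $B$ is separating, then $\sigma(B,X)\le N$. Otherwise, since every credit is at least $1/N$,

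$$\sigma(B,X)\ge LN^{-P}>n^{1-\epsilon}N.\tag{8}$$

**A satisfying labeling gives a $b$-bounded separating set.** Mark $[a,i,A]$ if $A$ contains the label of $i$. This is consistent with the identifications. All users in $X$ are marked, and no terminal is.

At a gate of $i$, at most one $\ell_a$ equals the label of $i$. If one does, remove the $b$ edges of that action. Every remaining passage through a gate, within one action, takes a marked user to a marked user. Hence no terminal is reached.

**An $(mb-1)$-bounded separating set gives a good labeling.** Let $I_{a,i}$ be the set of labels $\ell$ for which there is some $A\ni\ell$ such that $[a,i,A]$ is reachable from $X$ in action $a$ but $[a,i,A\setminus\{\ell\}]$ is not. These sets have three properties.

1. *Every $I_{a,i}$ is nonempty.* The full alphabet is reachable and the empty set is not. Remove labels one at a time.
2. *For every edge $ij$, $I_{a,j}\subseteq\pi_{ij}(I_{a,i})$.* Suppose $A$ witnesses $\ell\in I_{a,j}$. Then $[a,i,\pi_{ij}^{-1}(A)]$ is reachable and $[a,i,\pi_{ij}^{-1}(A\setminus\{\ell\})]$ is not. Remove the labels of $\pi_{ij}^{-1}(\ell)$ one at a time.
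3. *For every $i\in U_1$, some $a$ has $|I_{a,i}|<m$.* Otherwise we could choose distinct labels $\ell_a\in I_{a,i}$ with witnesses $A_a$. All $mb$ edges leaving the corresponding gate would have to be removed.

For every vertex $i$, let $J_i$ be the union of those sets $I_{a,i}$ that have size less than $m$. Then $|J_i|<m^2$.

Given an edge $ij$, take $a$ from property 3. By properties 1 and 2, the set $I_{a,j}$ is nonempty and has size less than $m$, and $J_i\times J_j$ contains a pair satisfying $ij$. Labeling each vertex uniformly from its list (arbitrarily if the list is empty) therefore satisfies more than an $m^{-4}$ fraction of the edges in expectation.

**Conclusion.** On satisfiable instances, $\mathrm{OPT}_b(X)\le N$. By (8), an algorithm as in the theorem then returns a separating set. On instances of value at most $m^{-4}$, no $(mb-1)$-bounded set is separating. Separation can be checked in polynomial time, so the algorithm distinguishes the two cases. ∎
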